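# When Is Demand Uncertainty Profitable in the Multi-Product Newsvendor Problem with Substitution? A Random Cut Perspective

Claude

*Autonomous unpublished manuscript*

A classical newsvendor never earns more from random demand than from its mean. This paper asks whether that remains true under customer-driven substitution, in the model of Zhang, Xie and Sarin (2021). It does not, and we characterize the demand distributions for which it holds at all prices and substitution rates. For independent or pairwise positively quadrant dependent demands, it holds if and only if every demand is new better than used in expectation (NBUE). For arbitrarily dependent demands, it holds if the largest value of each demand is at most the golden ratio times the smallest, and this constant is sharp. In general, uncertainty can multiply the optimal profit by any factor below four, and by no more. We find the exact worst-case factor as a function of the guaranteed share of demand and the value of a lost customer. As an application, when products share a critical ratio and have increasing failure rates, the distributionally robust problem with known marginals reduces exactly to a maximum directed cut problem.

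*Key words:* Newsvendor Problem, Demand Substitution, Jensen's Inequality, Maximum Directed Cut, Distributional Robustness

---

## 1. Introduction

Retailers often plan a category as if demand were equal to its forecast, and regard the profit of that plan as a ceiling. For a single product this is justified. Profit is concave in demand, so Jensen's inequality shows that uncertainty can only cost money.

Substitution changes the picture in two ways. First, a stockout can be valuable, because it sends customers to a more profitable product. Second, stock can be valuable, because it captures customers sent from elsewhere. Under known demand, an optimal plan uses each product in only one of these roles. Under random demand, a product can run out on its busy days and absorb overflow on its quiet days. In this paper, we determine when this double use makes uncertainty profitable, and by how much.

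### 1.1. Relevant Literature

The model is the centralized model of Netessine and Rudi (2003). Zhang et al. (2021) showed that its deterministic version is a maximum directed cut problem. They also gave the closest comparison of the two versions that we know. If demand lies between $(1-\underline\delta)\mathbf D$ and $(1+\bar\delta)\mathbf D$, the proof of their Theorem 6 places the stochastic optimum between $1-\underline\delta$ and $1+\bar\delta$ times the deterministic optimum at $\mathbf D$. Their two-product experiments show profit falling as variability grows, and they propose the distributionally robust problem for future research.

Mean-value bounds for stochastic linear programs go back to Madansky (1960). For one product, Gerchak and Mossman (1992) studied mean-preserving increases in risk. Ridder et al. (1998) showed that a larger variance can lower cost, although their newsvendor cannot beat deterministic demand. Honhon and Seshadri (2013) proved a mean-value bound for the customer mix in a different, sequential model of substitution. Berbeglia et al. (2021) showed that deliberately limiting the availability of products can raise assortment revenue, which is related to the effect that randomness produces here.

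Our tools come from two other areas. The NBUE class is from reliability theory (Barlow and Proschan 1975), and quadrant dependence is due to Lehmann (1966). That a random directed cut carries a quarter of the total weight is folklore, and Alon et al. (2007) showed that a quarter is asymptotically tight for acyclic digraphs. Our extremal instances adapt the overlapping tournaments of Ai et al. (2023, Theorem 3.1). We are not aware of earlier work on when the mean-value bound holds in this model.

### 1.2. Summary of Main Contributions

Let $v^*$ be the optimal expected profit, and let $v_D^*(\boldsymbol\mu)$ be the optimal profit when demand equals its mean.

- (i) We give a necessary and sufficient condition on the demand distribution for $v^*\le v_D^*(\boldsymbol\mu)$ to hold at all prices and rates. Under pairwise positive quadrant dependence, it reduces to NBUE marginals.
- (ii) When the range of each demand is at most its mean, the condition reduces to inequalities on pairs of demands. This gives two thresholds that allow any dependence and are sharp at every critical ratio: a max-to-min ratio of $(1+\sqrt5)/2$, and a deviation of $\pm1/3$ from the mean.
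- (iii) For independent demands, we give the exact condition at each critical ratio. For gamma demands, uncertainty can be profitable exactly when the coefficient of variation exceeds one.
- (iv) We compute the supremum of $v^*/v_D^*(\boldsymbol\mu)$ in closed form in terms of two parameters. Without restrictions it equals four.
- (v) For a common critical ratio and marginals with NBUE lower tails, we reduce the robust problem with known marginals to a directed cut problem. This gives a $0.874$-approximation algorithm.

Section 2 presents the model. Section 3 gives the criteria, and Section 4 determines the size of the gain. Section 5 treats the robust problem, Section 6 gives numerical illustrations, and Section 7 concludes. Longer proofs are in the Supplement.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. Vectors are bold, random demands carry a tilde, and $\mathbb 1$ denotes an indicator.

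## 2. Model Formulation

Product $i\in[n]$ has a demand $\tilde D_i\ge0$ with mean $\mu_i\in(0,\infty)$. Let $\bar P_i$ be its price minus its cost, and let $\bar S_i$ be its price minus its salvage value, with $0<\bar P_i\le\bar S_i$. Its critical ratio, or *ratio value*, is $\rho_i=\bar P_i/\bar S_i$.

Each unit of unmet primary demand for $j$ creates $\alpha_{ji}\ge0$ units of demand for $i$, with $\alpha_{ii}=0$. We call the rates *probabilities* if $\sum_i\alpha_{ji}\le1$ for every $j$. Our upper bounds do not need this restriction, and all our counterexamples satisfy it.

For order quantities $\mathbf Q\in\mathbb R^n_+$, the effective demand and the expected profit are

$$\tilde D_i^s(\mathbf Q)=\tilde D_i+\sum_j\alpha_{ji}(\tilde D_j-Q_j)_+,\qquad \Pi(\mathbf Q)=\sum_i\Big[\bar P_iQ_i-\bar S_i\,\mathbb E\big(Q_i-\tilde D_i^s(\mathbf Q)\big)_+\Big].\tag{1}$$

Let $v^*=\sup_{\mathbf Q}\Pi(\mathbf Q)$. By Theorem 1(ii) of Zhang et al. (2021), the optimal profit under a known demand $\mathbf d$ is

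$$v_D^*(\mathbf d)=\max_{\Gamma\subseteq[n]}f_{\mathbf d}(\Gamma),\qquad f_{\mathbf d}(\Gamma)=\sum_{i\notin\Gamma}\bar P_i\Big(d_i+\sum_{j\in\Gamma}\alpha_{ji}d_j\Big),\tag{2}$$

where $\Gamma$ is the set of products that are not ordered.

**Example 1** Take four products with margins $\bar{\mathbf P}=(1,10,10,30)$. Let $\alpha_{12}=\alpha_{13}=\alpha_{24}=\alpha_{34}=1/2$, with all other rates zero. Demand is $(4,0,8,1)$ or $(4,8,0,1)$, with equal probabilities. Enumeration gives $v_D^*(\boldsymbol\mu)=154$, attained at $\Gamma=\{2,3\}$. The order $(0,2,2,4)$ sells out in both scenarios and earns $160$, whatever the salvage values.

**Definition 1 (Jensen Law)** *The distribution of $\tilde{\mathbf D}$ is a Jensen law if $v^*\le v_D^*(\boldsymbol\mu)$ for all prices and rates, in every category that consists of these $n$ products and finitely many further products with constant demands.*

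## 3. Exact Criteria for the Mean-Value Bound

### 3.1. General Demand: A Random Cut Criterion

For a given $\mathbf Q$ and $i\ne j$, define

$$\sigma_j=\frac{(\tilde D_j-Q_j)_+}{\mu_j},\qquad t_j=\mathbb E\sigma_j,\qquad b_{ji}=\mathbb E\big[\sigma_j\mathbb 1\{\tilde D_i\ge Q_i\}\big].$$

Thus $t_j$ is the share of product $j$'s demand that overflows. The share that overflows while $i$ is sold out to its own customers is $b_{ji}$. For $X\ge0$ we have $\min\{q,D+X\}\le\min\{q,D\}+X\mathbb 1\{D<q\}$. Since $\bar S_i\ge\bar P_i$, it follows that

$$\Pi(\mathbf Q)\le\sum_i\bar P_i\,\mathbb E\min\{Q_i,\tilde D_i^s(\mathbf Q)\}\le\sum_i\bar P_i\Big[\mu_i(1-t_i)+\sum_{j\ne i}\alpha_{ji}\mu_j(t_j-b_{ji})\Big].\tag{3}$$

The main idea is to read the right side as the expected weight of a random cut.

**Definition 2 (NBUE)** *A demand $\tilde D$ with mean $\mu$ is NBUE if $\mathbb E(\tilde D-q)_+\le\mu\,\mathbb P(\tilde D\ge q)$ for all $q\ge0$.*

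Taking limits from the right shows that this is equivalent to the usual definition with $\mathbb P(\tilde D>q)$. A positive demand has an *increasing failure rate* (IFR) if its survival function $\bar F$ is log-concave on $[0,\infty)$. In that case $\bar F(q+x)\le\bar F(q)\bar F(x)$, and integration over $x$ shows that the demand is NBUE.

**Theorem 1** *A demand distribution is a Jensen law if and only if every $\tilde D_i$ is NBUE and, for every $\mathbf Q\in\mathbb R_+^n$, there is a random set $\Gamma\subseteq[n]$ with*

$$\mathbb P(i\in\Gamma)=t_i,\qquad \mathbb P(i,j\in\Gamma)\le b_{ji}\qquad\text{for all } i\ne j.\tag{4}$$

*If the condition fails, some instance with substitution probabilities, ratio values below one and two further products has $v^*>v_D^*(\boldsymbol\mu)$.*

*Proof:* See Supplement A.1. $\square$

Demands are *pairwise positively quadrant dependent* if $\mathbb P(\tilde D_j>x,\tilde D_i>y)\ge\mathbb P(\tilde D_j>x)\mathbb P(\tilde D_i>y)$ for all $i\ne j$ and all $x,y$. Independent demands and comonotone demands both have this property.

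**Corollary 1** *Pairwise positively quadrant dependent demands form a Jensen law if and only if each of them is NBUE.*

*Proof:* Necessity is part of Theorem 1. For sufficiency, put each $i$ in $\Gamma$ independently with probability $t_i$. Integrate the quadrant inequality over $x\ge Q_j$ and let $y\uparrow Q_i$. This gives $b_{ji}\ge t_j\mathbb P(\tilde D_i\ge Q_i)$, which is at least $t_jt_i$ by the NBUE property. $\square$

**Remark 1** Suppose that all ratio values equal one. Ordering nothing on $\Gamma$ and large quantities elsewhere gives $v^*\ge v_D^*(\boldsymbol\mu)$, so every Jensen law has $v^*=v_D^*(\boldsymbol\mu)$. In this case the nonanticipativity dual (23) of Zhang et al. (2021) admits only zero multipliers, and it gives the weaker bound $\mathbb E\,v_D^*(\tilde{\mathbf D})$.

### 3.2. Bounded Demand: The Golden Ratio

Setting $Q_j=0$ in (4) forces $j\in\Gamma$. Hence every Jensen law satisfies

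$$\frac{\mathbb E(\tilde D_i-q)_+}{\mu_i}\le\frac{\mathbb E[\tilde D_j\mathbb 1\{\tilde D_i\ge q\}]}{\mu_j}\qquad\text{for all } i\ne j,\ q\ge0.\tag{5}$$

For demands of moderate range, these pairwise inequalities are also sufficient.

**Theorem 2** *Suppose that $\operatorname{ess\,sup}\tilde D_i-\operatorname{ess\,inf}\tilde D_i\le\mu_i$ for every $i$. Then the distribution is a Jensen law if and only if (5) holds.*

*Proof:* See Supplement A.2, which also shows that the range hypothesis cannot be dropped. $\square$

To prove sharpness at a prescribed ratio value, we use the following construction.

**Lemma 1** *Let $\rho\in(0,1]$, and let $X,D\ge0$ be random variables with positive finite means $x,\mu$. Suppose that for some $q\ge0$,*

$$q-\frac1\rho\,\mathbb E(q-D-X)_+>\Big(1+\frac x\mu\Big)\mathbb E\min\{q,D\}.\tag{6}$$

*Then some instance with substitution probabilities and all ratio values equal to $\rho$ has $v^*>v_D^*(\boldsymbol\mu)$. Its demands are independent copies of the pair $(X,D)$ and one constant.*

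*Proof:* See Supplement A.3. $\square$

We can now settle the question under the bounded-demand assumption of Zhang et al. (2021, Assumption 3). Part (i) below allows an arbitrary center, with $r=(1+\bar\delta)/(1-\underline\delta)$. Part (ii) takes the mean as the center.

**Theorem 3** *Each of conditions (i) and (ii) implies a Jensen law, whatever the dependence among the demands.*

(i) *$l_i\le\tilde D_i\le rl_i$ almost surely for all $i$, where $l_i>0$ and $r\le(1+\sqrt5)/2$.*

(ii) *$(1-\underline\delta)\mu_i\le\tilde D_i\le(1+\bar\delta)\mu_i$ almost surely for all $i$, where $\underline\delta\in(0,1)$, $\bar\delta>0$ and*

$$(\underline\delta+\bar\delta)\min\{1,\bar\delta/\underline\delta\}\le1-\underline\delta.\tag{7}$$

*Both conditions are sharp. Let $\rho\in(0,1]$, and take any $r>(1+\sqrt5)/2$ or any pair that violates (7). Then some instance within the corresponding demand bounds, with substitution probabilities and all ratio values equal to $\rho$, has $v^*>v_D^*(\boldsymbol\mu)$.*

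*Proof:* See Supplement A.4. $\square$

For $\underline\delta=\bar\delta$, condition (7) reads $\bar\delta\le1/3$. Throughout the region (7), the earlier factor $1+\bar\delta$ improves to $1$.

### 3.3. Independent Demand: The Role of the Ratio Value

Theorem 1 ranges over all prices. For independent demands, we can also fix the ratio values. Call a demand $\tilde D$ with mean $\mu$ *$\rho$-regular* if

$$q-\frac1\rho\,\mathbb E(q-x-\tilde D)_+\le\Big(1+\frac x\mu\Big)\mathbb E\min\{q,\tilde D\}\qquad\text{for all } q,x\ge0.\tag{8}$$

This condition becomes weaker as $\rho$ decreases.

**Theorem 4**

(i) *If the demands are independent and each $\tilde D_i$ is $\rho_i$-regular, then $v^*\le v_D^*(\boldsymbol\mu)$.*

(ii) *If $\tilde D$ is not $\rho$-regular, some instance with substitution probabilities and all ratio values equal to $\rho$ has $v^*>v_D^*(\boldsymbol\mu)$. Its demands are independent, and each is constant or distributed as $\tilde D$.*

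(iii) *A demand is $1$-regular if and only if it is NBUE. If $\mathbb P(\tilde D\le q)/q\to\infty$ as $q\downarrow0$, it is not $\rho$-regular for any $\rho$.*

*Proof:* See Supplement A.5. $\square$

Gamma and Weibull demands are IFR when the shape parameter is at least one, and they satisfy the last condition in (iii) otherwise. In both families, and at every ratio value, uncertainty can therefore be profitable exactly when the coefficient of variation exceeds one.

## 4. The Size of the Gain

Two parameters govern the gain. The first bounds how far demand can fall. The second bounds the value of a customer who meets a stockout, relative to one who is served.

**Assumption 1** *For some $\delta\in(0,1]$ and $\eta\ge1$, every product $j$ satisfies $\tilde D_j\ge(1-\delta)\mu_j$ almost surely and $\sum_i\alpha_{ji}\bar P_i\le\eta\bar P_j$.*

Every instance satisfies this assumption with $\delta=1$ and some finite $\eta$.

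**Theorem 5** *Under Assumption 1, $v^*\le K(\delta,\eta)\,v_D^*(\boldsymbol\mu)$, where*

$$K(\delta,\eta)=\begin{cases}\dfrac{\eta}{\eta-\delta(\eta-1)},&\delta\le1/2,\\[3mm]\dfrac{4\eta\,\big(1+\delta(\eta-1)\big)}{(\eta+1)^2},&\delta\ge1/2.\end{cases}\tag{9}$$

*For every $\delta$, every $\eta>1$ and every $\rho\in(0,1]$, this constant is best possible. It remains so for instances with substitution probabilities, all ratio values equal to $\rho$, and independent demands that take at most two values each. In particular, the supremum of $v^*/v_D^*(\boldsymbol\mu)$ over all instances is $4$.*

*Proof:* See Supplement A.6. $\square$

We make two observations. First, $K(\delta,1)=1$, so uncertainty is never profitable unless some stockout is worth more than a sale. Second, the worst case does not depend on the ratio value. In the extremal instances, overflow from many products is pooled, and almost nothing is salvaged.

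## 5. Demand with Known Marginals

Suppose that only the marginal distribution functions $F_i$ are known. Let $\mathcal F$ be the set of joint distributions with these marginals. Fix $\rho\in(0,1)$, let $V$ be uniform on $(0,1)$, and define

$$q_i=F_i^{-1}(\rho),\qquad \hat D_i=F_i^{-1}(\rho V),\qquad d_i=\mathbb E\hat D_i,$$

where we assume $d_i>0$. We call $\hat D_i$ the *lower tail* of demand $i$. For $\Gamma\subseteq[n]$, let $\mathbf Q^\Gamma$ order nothing on $\Gamma$ and $q_i+\sum_{j\in\Gamma}\alpha_{ji}q_j$ of each $i\notin\Gamma$.

**Proposition 1** *If $\rho_i\ge\rho$ for all $i$, then $\Pi(\mathbf Q^\Gamma)\ge f_{\mathbf d}(\Gamma)$ under every distribution in $\mathcal F$.*

*Proof:* For $i\notin\Gamma$, the leftover stock is at most $(q_i-\tilde D_i)_++\sum_{j\in\Gamma}\alpha_{ji}(q_j-\tilde D_j)_+$. Substitute $\mathbb E(q_j-\tilde D_j)_+=\rho(q_j-d_j)$ and $\bar S_i\le\bar P_i/\rho$ into (1). $\square$

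Netessine and Rudi (2003) showed that profit is submodular in demand, which points to comonotone demand as the worst case. The remaining task is to optimize the orders against it, and Corollary 1 does this.

**Theorem 6** *Suppose that all ratio values equal $\rho\in(0,1)$.*

(i) *If every lower tail $\hat D_i$ is NBUE, as is the case when every $F_i$ is IFR, then*

$$\max_{\mathbf Q}\ \inf_{\mathbb P\in\mathcal F}\ \Pi(\mathbf Q)=v_D^*(\mathbf d).\tag{10}$$

*For any maximizer $\Gamma$ of $f_{\mathbf d}$, the order $\mathbf Q^\Gamma$ is optimal for (10). It is also optimal under comonotone demand.*

(ii) *If the lower tail of a distribution $F$ is not NBUE, then (10) fails for a three-product instance with one demand distributed as $F$ and two constant demands.*

*Proof:* See Supplement A.7. $\square$

Thus the all-or-nothing policy of the deterministic problem extends to the robust one. Each product is either dropped, or ordered at the newsvendor quantile of its effective demand under comonotonicity.

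Brakensiek et al. (2023) give a randomized polynomial-time algorithm that finds a directed cut whose expected weight is at least $0.874$ times the maximum. It yields the following guarantees.

**Corollary 2** *Given the numbers $q_i$ and $d_i$, a randomized polynomial-time algorithm returns an order with these properties, in expectation.*

(i) *Under the hypotheses of Theorem 6(i), its worst-case profit is at least $0.874$ times the optimum in (10).*

(ii) *If $\rho_i\ge\rho$ for all $i$, its profit under any Jensen law in $\mathcal F$ is at least $0.874\,\min_i(d_i/\mu_i)\,v^*$.*

*Proof:* Form a digraph with an arc $j\to i$ of weight $\alpha_{ji}\bar P_id_j$ for each pair. Add a root with an arc of weight $\bar P_id_i$ to each $i$. The root has no incoming arcs, so it can be placed on the source side without loss. The cut weight is then $f_{\mathbf d}(\Gamma)$. Return $\mathbf Q^\Gamma$ for the cut found, and apply Proposition 1. For (ii), note that $v_D^*(\mathbf d)\ge\min_i(d_i/\mu_i)\,v_D^*(\boldsymbol\mu)$. $\square$

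## 6. Numerical Illustration

Table 1 evaluates (9). Large gains require both deep drops in demand and valuable stockouts.

**Table 1** The supremum $K(\delta,\eta)$ of $v^*/v_D^*(\boldsymbol\mu)$

| $\delta$ | $\eta=1.25$ | $\eta=2$ | $\eta=5$ | $\eta\to\infty$ |
|---|---|---|---|---|
| 0.25 | 1.053 | 1.143 | 1.250 | 1.333 |
| 0.50 | 1.111 | 1.333 | 1.667 | 2 |
| 0.75 | 1.173 | 1.556 | 2.222 | 3 |
| 1.00 | 1.235 | 1.778 | 2.778 | 4 |

The price ranges in the experiments of Zhang et al. (2021, Section 6.1) give $\rho_i\ge5/9$. Consider independent demands that are uniform on $[5,100]$, taking the distribution itself rather than a sample. This is a Jensen law by Corollary 1, and $d_i/\mu_i>0.597$ at $\rho=5/9$. Hence Corollary 2 guarantees more than $0.52\,v^*$.

Their deterministic semidefinite relaxation, solved once at the mean, is then a valid upper bound on $v^*$. By their Corollary 2, $v^*$ is at least $0.597\times0.79607>0.47$ times this bound. The corresponding worst-case guarantee that they report for their scenario-based dual bound is $0.042$.

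## 7. Concluding Remarks

Under customer-driven substitution, the deterministic optimum need not be a ceiling on expected profit. It is one exactly when demands are NBUE and their overflows can be matched by a random cut. This holds for independent NBUE demands, and for arbitrarily dependent demands that vary within the golden ratio. Otherwise uncertainty can pay, by a factor approaching four.

Two questions remain open. We have not determined the exact gain under two-sided demand bounds beyond the thresholds of Theorem 3. We have also not solved the robust problem when ratio values differ among products.

## References

- Ai, J., Gerke, S., Gutin, G., Yeo, A., and Zhou, Y. (2023). Bounds on maximum weight directed cut. arXiv:2304.10202.
- Alon, N., Bollobás, B., Gyárfás, A., Lehel, J., and Scott, A. (2007). Maximum directed cuts in acyclic digraphs. *Journal of Graph Theory*, 55(1):1–13.
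- Barlow, R. E. and Proschan, F. (1975). *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston.
- Berbeglia, G., Flores, A., and Gallego, G. (2021). The refined assortment optimization problem. arXiv:2102.03043.
- Brakensiek, J., Huang, N., Potechin, A., and Zwick, U. (2023). Separating MAX 2-AND, MAX DI-CUT and MAX CUT. *Proceedings of FOCS*. arXiv:2212.11191.
- Gerchak, Y. and Mossman, D. (1992). On the effect of demand randomness on inventories and costs. *Operations Research*, 40(4):804–807.
- Honhon, D. and Seshadri, S. (2013). Fixed vs. random proportions demand models for the assortment planning problem under stockout-based substitution. *Manufacturing & Service Operations Management*, 15(3):378–386.
- Lehmann, E. L. (1966). Some concepts of dependence. *Annals of Mathematical Statistics*, 37(5):1137–1153.
- Madansky, A. (1960). Inequalities for stochastic linear programming problems. *Management Science*, 6(2):197–204.
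- Netessine, S. and Rudi, N. (2003). Centralized and competitive inventory models with demand substitution. *Operations Research*, 51(2):329–335.
- Ridder, A., van der Laan, E., and Salomon, M. (1998). How larger demand variability may lead to lower costs in the newsvendor problem. *Operations Research*, 46(6):934–936.
- Zhang, J., Xie, W., and Sarin, S. C. (2021). Multiproduct newsvendor problem with customer-driven demand substitution: A stochastic integer program perspective. *INFORMS Journal on Computing*, 33(3):1229–1244.

---

# Supplement

## A. Proofs

### A.1 Proof of Theorem 1

**Sufficiency.** Fix $\mathbf Q$ and a random set satisfying (4). Add each further product $k$ with constant demand to $\Gamma$ independently with probability $t_k$. Constant demands are NBUE. So for any other product $j$,

$$t_jt_k\le t_j\mathbb 1\{\mu_k\ge Q_k\}=b_{jk},\qquad t_jt_k\le t_k\mathbb P(\tilde D_j\ge Q_j)=b_{kj}.$$

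Thus (4) holds in the enlarged category. By (2) and (3),

$$v_D^*(\boldsymbol\mu)\ge\mathbb Ef_{\boldsymbol\mu}(\Gamma)=\sum_i\bar P_i\Big[\mu_i(1-t_i)+\sum_{j\ne i}\alpha_{ji}\mu_j\big(t_j-\mathbb P(i,j\in\Gamma)\big)\Big]\ge\Pi(\mathbf Q).$$

**Necessity.** Add a product $0$ with demand $1$ and $Q_0=0$, and let $I=\{0\}\cup[n]$. A random subset of $I$ that satisfies (4) always contains $0$. It therefore gives $t_i\le b_{0i}=\mathbb P(\tilde D_i\ge Q_i)$. So if the condition of the theorem fails, there is a $\mathbf Q$ for which no random subset of $I$ satisfies (4).

The pairs $(\mathbf t,\mathbf b)$ for which (4) is feasible form a polyhedron that is closed under increasing $\mathbf b$. Separation gives real numbers $\lambda'_j$ and $w_{ji}\ge0$, with $w_{jj}=0$, such that

$$\sum_j\lambda_j't_j-\sum_{j\ne i}w_{ji}b_{ji}>\max_{\Gamma\subseteq I}\Big[\sum_{j\in\Gamma}\lambda_j'-\sum_{j,i\in\Gamma}w_{ji}\Big].$$

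With $\lambda_j=\lambda_j'-\sum_iw_{ji}$, this becomes

$$G:=\sum_j\lambda_jt_j+\sum_{j\ne i}w_{ji}(t_j-b_{ji})>\max_{\Gamma\subseteq I}\Big[\sum_{j\in\Gamma}\lambda_j+\sum_{j\in\Gamma,\,i\notin\Gamma}w_{ji}\Big]=:G_D.$$

Give each product in $I$ the values $\bar P_i=\bar S_i=1$. Add a product $*$ with demand $1$, $\bar P_*=\bar S_*=4$ and no outgoing substitution. For $i,j\in I$, set

$$\alpha_{ji}=\varepsilon w_{ji}/\mu_j,\qquad \alpha_{j*}=(1+\varepsilon\lambda_j/\mu_j)/4.$$

These rates are probabilities for small $\varepsilon>0$. It is never useful to drop $*$, so (2) gives $v_D^*(\boldsymbol\mu)=4+\sum_{j\in I}\mu_j+\varepsilon G_D$.

Now order $\mathbf Q$ on $I$ and let $Q_*\to\infty$. The profit tends to

$$4+\sum_{j\in I}\mu_j+\varepsilon\sum_j\lambda_jt_j+\sum_{i\in I}\mathbb E\min\Big\{(Q_i-\tilde D_i)_+,\ \varepsilon\sum_jw_{ji}\sigma_j\Big\}.$$

By dominated convergence, this equals $4+\sum_{j\in I}\mu_j+\varepsilon G+o(\varepsilon)$. Hence a small $\varepsilon$ and a large finite $Q_*$ give a profit above $v_D^*(\boldsymbol\mu)$. The strict inequality survives a small increase of every $\bar S_i$, which does not change $v_D^*(\boldsymbol\mu)$. $\square$

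### A.2 Proof of Theorem 2

Only sufficiency remains to be shown. Let $l_i=\operatorname{ess\,inf}\tilde D_i$. For $q>l_i$, we have $(\tilde D_i-q)_+\le\mu_i\mathbb 1\{\tilde D_i\ge q\}$. For $q\le l_i$, the NBUE inequality is trivial. So every demand is NBUE.

Fix $\mathbf Q$, and let $H=\{i:Q_i>l_i\}$. For $j\in H$, put $\tau_j=\sigma_j$. For $j\notin H$, choose $\lambda_j\in[0,1]$ with $Q_j=(1-\lambda_j)l_j$. Then

$$\sigma_j=\lambda_j\frac{\tilde D_j}{\mu_j}+(1-\lambda_j)\frac{\tilde D_j-l_j}{\mu_j},\qquad\text{and we put}\qquad\tau_j=\lambda_j+(1-\lambda_j)\frac{\tilde D_j-l_j}{\mu_j}.$$

In both cases $\tau_j\in[0,1]$ and $\mathbb E\tau_j=t_j$. Draw $\tilde{\mathbf D}$, and then put each $j$ in $\Gamma$ independently with probability $\tau_j$. It remains to check that $\mathbb E[\tau_j\tau_i]\le b_{ji}$ for $i\ne j$.

If $i\notin H$, then $b_{ji}=t_j$ and the inequality is immediate. If $i\in H$, let $A=\{\tilde D_i\ge Q_i\}$, so that $\tau_i\le\mathbb 1_A$. For $j\in H$, this gives $\mathbb E[\tau_j\tau_i]\le\mathbb E[\sigma_j\mathbb 1_A]=b_{ji}$. For $j\notin H$, inequality (5) gives

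$$\mathbb E[\tau_j\tau_i]\le\lambda_jt_i+(1-\lambda_j)\frac{\mathbb E[(\tilde D_j-l_j)\mathbb 1_A]}{\mu_j}\le\mathbb E[\sigma_j\mathbb 1_A]=b_{ji}.$$

Theorem 1 completes the proof. $\square$

*The range hypothesis cannot be dropped.* Take ten products. With probability $1/2$, one uniformly chosen product has demand $8$. Otherwise, a uniformly chosen pair have demand $5$ each. All other demands equal $3$, so $\mu_i=3.45$.

For $q\le3$, $3<q\le5$ and $5<q\le8$, one checks that $\mathbb E(\tilde D_i-q)_+$ is at most $3.45$, $0.45$ and $0.15$, respectively. The quantity $\mathbb E[\tilde D_j\mathbb 1\{\tilde D_i\ge q\}]$ is at least these same numbers, and so is $\mu_i\mathbb P(\tilde D_i\ge q)$. Thus (5) holds and the demands are NBUE.

However, as all $Q_i\downarrow3$, we have $\sum_it_i-\sum_{i<j}b_{ji}\to3.5/3.45>1$. Every set satisfies $|\Gamma|-\binom{|\Gamma|}2\le1$, so (4) is infeasible.

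### A.3 Proof of Lemma 1

Let $\kappa=1+x/\mu$, and take $M$ independent copies $(X_m,D_m)$ of $(X,D)$. The instance has three kinds of products, all with ratio value $\rho$.

- Feeder $m$ has demand $X_m$ and margin $\varepsilon$. It substitutes to middle product $m$ at rate $1$.
- Middle product $m$ has demand $D_m$ and margin $1$. It substitutes to the sink at rate $1/2$.
- The sink has demand $1$ and margin $2\kappa$.

Consider the deterministic problem. The demand of a feeder and its middle product earns at most $\varepsilon x+\mu+x$ if the middle product is kept. It earns at most $\varepsilon x+\kappa\mu$, the same amount, if that product is dropped. Hence

$$v_D^*(\boldsymbol\mu)\le2\kappa+M(\mu+x+\varepsilon x).\tag{11}$$

Under random demand, order nothing of the feeders and $q$ of each middle product. Order the sink at the mean of its effective demand. By the law of large numbers in $L^1$, the expected leftover of the sink is $o(M)$. If $\pi$ denotes the left side of (6), the profit is

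$$2\kappa+M\big[\pi+\kappa\,\mathbb E(D-q)_+\big]-o(M).$$

By (6), the bracket exceeds $\kappa\mu=\mu+x$. Take $\varepsilon$ small and then $M$ large. $\square$

### A.4 Proof of Theorem 3

We apply Theorem 2. In (5), write $A=\{\tilde D_i\ge q\}$ and $p=\mathbb P(A)$. The cases $p=0$ and $p=1$ are trivial, so we assume $0<p<1$. Then $q$ exceeds the lower bound on $\tilde D_i$.

**Part (i).** The range of $\tilde D_i$ is at most $(r-1)l_i\le\mu_i$. The left side of (5) is at most $(r-1)p$, and the right side is at least $p/r$. Finally, $r-1\le1/r$ for $r\le(1+\sqrt5)/2$.

**Part (ii).** Write $u=\underline\delta$ and $o=\bar\delta$, and scale all means to one. Condition (7) implies $u+o\le1$. This is clear for $u\le o$. For $u>o$, the inequality $u+o>1$ would give $o(u+o)>1-u>u(1-u)$, contrary to (7). So the range hypothesis holds.

Let $t$ and $y$ be the left and right sides of (5). We have $t\le p(1+o-q)$, $q\ge1-u$ and $q\ge1-t$. Also, $t\le\mathbb E[\tilde D_i-(1-u)]=u$. Therefore

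$$t\le\min\Big\{p(u+o),\ g(p),\ u\Big\},\qquad g(p):=\frac{po}{1-p}.$$

The bounds on $\tilde D_j$ on $A$ and on its complement give

$$y\ge\max\{p(1-u),\ h(p)\},\qquad h(p):=1-(1-p)(1+o).$$

If $u\le o$, then (7) gives $p(u+o)\le p(1-u)$, and we are done. If $u>o$, then (7) reads $o(u+o)\le u(1-u)$. Put $p_1=o/(u+o)$ and $p_2=u/(u+o)$. There are three cases.

- For $p\le p_1$, we have $g(p)\le po(u+o)/u\le p(1-u)$.
- For $p_1\le p\le p_2$, note that $g(p_1)\le p_1(1-u)=h(p_1)$ and $g(p_2)=u\le(u-o^2)/(u+o)=h(p_2)$. Since $g$ is convex and $h$ is affine, $g(p)\le h(p)$.
- For $p\ge p_2$, we have $u\le h(p_2)\le h(p)$.

In every case $t\le y$.

**Sharpness.** Let $A$ be an event of probability $p$. Let $D$ equal $l>0$ off $A$ and a larger constant on $A$, and let $\mu=\mathbb ED$. Let $Y>0$ be constant on $A$ and equal to $b$ off $A$.

For small $\varepsilon>0$, put $X=\varepsilon Y/b$ and $q=l+\varepsilon$. Then $D+X\ge q$ always. So, for every $\rho$, inequality (6) reads

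$$l+\varepsilon>\Big(1+\frac{\varepsilon\,\mathbb EY}{b\mu}\Big)(l+p\varepsilon).$$

This holds for small $\varepsilon$ whenever

$$(1-p)\,b\,\mu>l\,\mathbb EY.\tag{12}$$

Scaling $Y$ preserves both kinds of demand bounds. By Lemma 1, it suffices to satisfy (12) within them.

For (i), let $(D,Y)=(r,1)$ on $A$ and $(D,Y)=(1,r)$ off $A$. The left side of (12) minus the right side is $p(r^2-r-1)+O(p^2)$. This is positive for small $p$ when $r>(1+\sqrt5)/2$.

For (ii), let $p=\min\{u,o\}/(u+o)$. Let $(D,Y)=(1+o,\,1-u)$ on $A$, and let $(D,Y)=(1-g(p),\,1+pu/(1-p))$ off $A$. Both variables have mean one and lie in $[1-u,1+o]$. Inequality (12) becomes $g(p)/p>1-u$. Since $g(p)/p=(u+o)\min\{1,o/u\}$, this is exactly the negation of (7). $\square$

### A.5 Proof of Theorem 4

(i) Fix $\mathbf Q$. The overflow received by product $i$ is independent of $\tilde D_i$ and has mean $x_i=\sum_j\alpha_{ji}\mu_jt_j$. By Jensen's inequality and (8), the $i$th term of (1) is at most

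$$\bar P_i\Big[Q_i-\frac1{\rho_i}\mathbb E(Q_i-x_i-\tilde D_i)_+\Big]\le\bar P_i(1-t_i)(\mu_i+x_i).$$

The sum of the right sides is $\mathbb Ef_{\boldsymbol\mu}(\Gamma)$, where $\Gamma$ contains each $i$ independently with probability $t_i$.

(ii) Inequality (8) always holds at $x=0$, so it fails at some $x>0$. Apply Lemma 1 with $X\equiv x$.

(iii) At $\rho=1$, the left side of (8) is $\mathbb E\min\{q,\tilde D+x\}$. It is concave in $x$, agrees with the right side at $x=0$, and has right derivative $\mathbb P(\tilde D<q)$ there. The right side is affine in $x$ with slope $1-\mathbb E(\tilde D-q)_+/\mu$. Comparing the slopes gives Definition 2.

For the last claim, take $x=q$, so that the left side of (8) equals $q$. The right side is at most

$$q+q^2/\mu-\mathbb E(q-\tilde D)_+\le q+q^2/\mu-(q/2)\,\mathbb P(\tilde D\le q/2),$$

which is less than $q$ for small $q>0$. $\square$

### A.6 Proof of Theorem 5

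Put $\tau=(1-1/\eta)\min\{\delta,1/2\}$. Substitution in (9) shows that

$$K=\frac{1+\delta(\eta-1)}{(1-\tau)(1+\eta\tau)},\qquad K(1-\tau)\ge1.\tag{13}$$

**Upper bound.** Fix $\mathbf Q$ and define

$$H=\{i:Q_i>(1-\delta)\mu_i\},\qquad B_j=\bar P_j\mu_j,\qquad C_j=\mu_j\sum_{i\in H}\alpha_{ji}\bar P_i\le\eta B_j.$$

For $i\notin H$ we have $b_{ji}=t_j$, and for $j\in H$ we have $t_j\le\delta$. So (3) yields

$$\Pi(\mathbf Q)\le\sum_j\big[(1-t_j)B_j+t_jC_j\big]\le\sum_{j\notin H}\max\{B_j,C_j\}+\sum_{j\in H}\big[B_j+\delta(C_j-B_j)_+\big].\tag{14}$$

Build $\Gamma$ with independent choices. A product $j\notin H$ joins $\Gamma$ if $(1-\tau)C_j>B_j$. A product $j\in H$ joins with probability $\tau$ if $C_j>B_j$, and never otherwise. Each member of $H$ is thus kept with probability at least $1-\tau$.

We compare the expected contribution of demand $j$ to $f_{\boldsymbol\mu}(\Gamma)$ with its term in (14).

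- If $j\notin H$, the contribution is at least $\max\{B_j,(1-\tau)C_j\}\ge\max\{B_j,C_j\}/K$.
- If $j\in H$ and $C_j\le B_j$, the contribution is $B_j$.
- If $j\in H$ and $c=C_j/B_j\in(1,\eta]$, the contribution is at least $(1-\tau)(1+\tau c)B_j$. The inequality $K(1-\tau)(1+\tau c)\ge1+\delta(c-1)$ is affine in $c$. By (13), it holds at $c=1$ and $c=\eta$, and hence in between.

Summing gives $\Pi(\mathbf Q)\le K\,\mathbb Ef_{\boldsymbol\mu}(\Gamma)\le Kv_D^*(\boldsymbol\mu)$.

**The extremal instance.** Let $\eta>1$. Choose integers $L\ge2$ and $M\ge1$, and a number $p\in(0,1)$. Put $T=L^2$ and $z=(\eta-1)(1-2\delta)_+$. For $1\le u<v\le T$, let

$$w_{uv}=\frac{2\eta\,\big(L-(v-u)\big)_+}{L(L-1)}.$$

All row and column sums of $w$ are at most $\eta$, and the column sum equals $\eta$ for $v\ge L$.

There are $T$ classes of $M$ products each. A product in class $u$ has margin $\eta^u$ and mean demand $\mu_u=\eta^{-u}$. Its demand is $\mu_u(1-\delta+\delta\xi/p)$, where the variables $\xi$ are independent Bernoulli$(p)$. It substitutes to each product of class $v>u$ at rate $w_{uv}\eta^{u-v}/M$.

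If $z>0$, add a product $0$ with margin $1$ and constant demand $MTz/\eta$. It substitutes to each product of class $v$ at rate $\eta^{1-v}/(MT)$.

All ratio values are $\rho$. The rates are probabilities, and Assumption 1 holds.

**Its deterministic value.** Let $x_u$ be the fraction of class $u$ in $\Gamma$, and let $\bar x$ be the average of the $x_u$. Then

$$\frac{f_{\boldsymbol\mu}(\Gamma)}M\le T(1-\bar x)+\eta T\bar x-\sum_{u<v}w_{uv}x_ux_v+zT\max\{1/\eta,\,1-\bar x\}.$$

Set $x_u=0$ outside $[T]$. Let $W_a$ range over the sums of $x$ on the $T+L-1$ windows of $L$ consecutive integers that meet $[T]$. Each index in $[T]$ lies in $L$ windows, and each pair $u<v$ lies in $(L-(v-u))_+$ windows. By the Cauchy–Schwarz inequality,

$$\sum_{u<v}w_{uv}x_ux_v=\frac{\eta}{L(L-1)}\Big[\sum_aW_a^2-L\sum_ux_u^2\Big]\ge\frac{\eta}{L(L-1)}\Big[\frac{(LT\bar x)^2}{T+L}-LT\Big]\ge\eta T\Big[\bar x^2-\frac2{L-1}\Big].$$

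It follows that

$$\frac{v_D^*(\boldsymbol\mu)}{MT}\le\max_{x\in[0,1]}\Big\{(1-x)(1+\eta x)+z\max\{1/\eta,1-x\}\Big\}+\frac{2\eta}{L-1}.$$

The function $(1-x)(1+\eta x)$ peaks at $x=(1-1/\eta)/2$, where $1-x\ge1/\eta$. So the maximum above equals $\max_x(1-x)(1+z+\eta x)$, which is attained at $x=\tau$. Therefore

$$\frac{v_D^*(\boldsymbol\mu)}{MT}\le(1-\tau)(1+z+\eta\tau)+\frac{2\eta}{L-1}.\tag{15}$$

**Its stochastic value.** Put $y_v=z+\delta\sum_{u<v}w_{uv}\le z+\eta$. Order nothing of product $0$, and order $\mu_v(1-\delta+y_v)$ of each product in class $v$.

A product in class $u$ then has expected overflow $\mu_u(\delta-py_u)_+$. As $M\to\infty$, the overflow received by a product in class $v$ converges in $L^1$ to

$$\mu_v\Big[z+\sum_{u<v}w_{uv}(\delta-py_u)_+\Big]\ge\mu_v\big[y_v-p\eta(z+\eta)\big].$$

Its own demand is at least $(1-\delta)\mu_v$, so its expected leftover is at most $\mu_v\,p\eta(z+\eta)+o(1)$. Summing over all products gives

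$$\frac{v^*}{MT}\ge1-\delta+z+\delta\eta\Big(1-\frac1L\Big)-\frac{p\eta(z+\eta)}\rho-o(1).\tag{16}$$

Let $M\to\infty$, then $p\to0$, and then $L\to\infty$. By (15) and (16), the supremum of $v^*/v_D^*(\boldsymbol\mu)$ is at least

$$\frac{1+z+\delta(\eta-1)}{(1-\tau)(1+z+\eta\tau)}.$$

For $\delta\le1/2$, we have $\eta\tau=\delta(\eta-1)$, so this equals $1/(1-\tau)=K$. For $\delta\ge1/2$, we have $z=0$, so it equals $K$ by (13). Finally, $K(1,\eta)=4\eta^2/(\eta+1)^2$ increases to $4$. $\square$

### A.7 Proof of Theorem 6

(i) Proposition 1 shows that $\mathbf Q^\Gamma$ earns at least $v_D^*(\mathbf d)$ under every distribution in $\mathcal F$.

For the reverse inequality, take the comonotone demand $\tilde D_i=F_i^{-1}(V)$. Conditional on $V\le\rho$, it is distributed as $\hat{\mathbf D}$. Discard the leftover stock on the event $V>\rho$, and use $\rho\bar S_i=\bar P_i$. For every $\mathbf Q$, this gives

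$$\Pi(\mathbf Q)\le\sum_i\bar P_i\,\mathbb E\min\{Q_i,\hat D_i^s(\mathbf Q)\},\tag{17}$$

where $\hat D_i^s$ is the effective demand formed from $\hat{\mathbf D}$. The right side is the profit under $\hat{\mathbf D}$ when all ratio values equal one. The vector $\hat{\mathbf D}$ is comonotone with NBUE marginals. By Corollary 1, the right side is at most $v_D^*(\mathbf d)$. This proves (10) and both optimality claims.

It remains to treat IFR marginals. The survival function of $\hat D_i$ is $(\bar F_i-1+\rho)_+/\rho$. The map $s\mapsto\log(e^s-1+\rho)$ is increasing and concave on its domain. So $\hat D_i$ is IFR whenever $F_i$ is, and it is therefore NBUE.

(ii) Let $\hat D$ be the lower tail of $F$, with mean $d$. By Theorem 4(iii), there are $q$ and $x>0$ such that

$$\mathbb E\min\{q,\hat D+x\}>\kappa\,\mathbb E\min\{q,\hat D\},\qquad\kappa=1+x/d.$$

Necessarily $q<F^{-1}(\rho)$, since otherwise the right side equals $d+x$.

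Use the instance of A.3 with this $\kappa$, with $M=1$, $X\equiv x$, and a middle demand distributed as $F$. The set $\mathcal F$ then contains one distribution. Order nothing of the feeder, $q$ of the middle product, and $1+(F^{-1}(\rho)-q)/2$ of the sink.

No stock is left over when $V>\rho$, so (17) holds with equality. The profit is

$$2\kappa+\mathbb E\min\{q,\hat D+x\}+\kappa\,\mathbb E(\hat D-q)_+>2\kappa+d+x.$$

As in (11), $v_D^*(\mathbf d)\le2\kappa+d+x+\varepsilon x$. Hence (10) fails for small $\varepsilon$. $\square$
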